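# The Best Chebyshev Line for Points in R³ with Short Rational Coordinates, in Randomized Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a straight line minimizing the largest distance to $m$ given points in $\mathbf R^3$, that is, the axis of a smallest enclosing cylinder. For points with rational coordinates of $L$ bits, a randomized algorithm finds a global minimizer exactly, with high probability, in $O(m^{3-\delta}L^C)$ bit operations. Here $\delta>0$ and $C$ are absolute constants. The best earlier bound was $O(m^{3+\varepsilon})$ arithmetic operations. The proof rests on a planarity property of the pairs of points that can be active together.

*AMS classification:* Primary 68U05; Secondary 41A50, 52C45, 90C26.

*Key words and phrases:* Chebyshev approximation, Smallest enclosing cylinder, Global optimization, Line transversals.

## 1. Introduction and Motivation

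Fitting a line to points so that the largest error is minimal is a basic task in tolerancing and computer-aided design. The problem is not convex. Streng and Wetterling [15] derived its local optimality conditions and observed that local search often misses the global minimizer, which they approximated by branch and bound. We ask how fast it can be found exactly.

For $m$ points in $\mathbf R^3$, Agarwal, Aronov, and Sharir [1] gave an algorithm with $O(m^{3+\varepsilon})$ arithmetic operations, for any $\varepsilon>0$. It relies on a near-cubic bound for the complexity of the set of lines meeting $m$ balls, a bound that is almost tight for general balls. To our knowledge the exponent 3 has not been improved since. We lower it for rational data, at the price of a factor polynomial in the bit length $L$. This is an improvement whenever $L$ is at most a sufficiently small power of $m$. The gain in the exponent is small and is not computed, and we prove nothing for arbitrary real input.

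The idea is to divide the points into those on one side of the unknown axis and those on the other. After a suitable localization, each side alone has only about quadratically many active sets. The two sides can then be matched without listing their combinations.

Section 2 states the result and the tools. Section 3 proves the planarity property, and Section 4 deduces the bound for one side. Section 5 solves the localized problem, and Section 6 reduces the general problem to it.

An $O(m^4L^{O(1)})$ bound in the bit model is due to Schömer, Sellen, Teichmann, and Yap [13]. Fast approximations, polynomial in the reciprocal of the tolerance, are given by Chan [6]. In unbounded dimension the problem is NP-hard [12]. Several of our devices are borrowed. Two sides are matched by range searching in algorithms for the width [3], and our use of sampling follows [9]. Section 3 uses visibility drawings [16]; a related convexity property of disjoint balls appears in [5]. Section 4 adapts the distinction between local and global symbols in Davenport–Schinzel sequences [14], and the counting of cliques through orientations [8].

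## 2. Statement of the Problem

Let $P\subset\mathbf Q^3$ consist of $m$ points whose numerators and denominators have at most $L$ bits, where $L\ge\log_2m$. After a permutation of coordinates, every line has a direction
$$b(u)=\frac{(u_1,u_2,1)^T}{\|(u_1,u_2,1)\|},\qquad u\in[-1,1]^2 .$$
The three resulting charts are treated separately. A line is written $z=(u,a)$ with $a^Tb=0$. The residual of a point $x$ is $r(x,z)=(I-bb^T)x-a$. We have to minimize
$$F(u)=\min_a\ \max_{x\in P}\|r(x,(u,a))\|. \tag{1}$$

The inner minimum is attained at the centre $a(u)$ of the smallest circle containing the projected points. When $u$ changes to $u'$, these points move by at most $\Delta=\|u-u'\|\max\|x\|$ (cf. [15, Theorem 5]). If a ball of radius $\rho$ contains a set of circumradius $\rho_0$, its centre is within $(\rho^2-\rho_0^2)^{1/2}$ of the circumcentre. Hence
$$|F(u)-F(u')|\le\Delta,\qquad \|a(u)-a(u')\|^2\le4\Delta\,(F(u)+\Delta). \tag{2}$$

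**Theorem 1.** *There are absolute constants $\delta>0$ and $C$, and a randomized algorithm, with the following property. Given $m$ points in $\mathbf Q^3$ with coordinates of at most $L$ bits, $L\ge\log_2 m$, it performs $O(m^{3-\delta}L^C)$ bit operations and, with probability at least $1-1/m$, returns a line minimizing the largest distance to the points. The parameters of the line and the optimal distance are returned exactly, as real algebraic numbers.*

In particular, the existence of a line meeting $m$ congruent balls with rational data can be decided within the same bound.

Most of the paper concerns the fixed radius 1. A point $x$ is *active* at $z$ if $\|r(x,z)\|=1$, and *violated* if $\|r(x,z)\|>1$. A line *encloses* a set if it violates none of its points. A perturbation in Section 6 will ensure:

(G) The points are distinct, no line has five active points, and only finitely many lines have four.

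The notation $\tilde O$ hides factors $L^{O(1)}$. A set or function is *simple* if it is defined by a first-order formula over the reals, of absolutely bounded length, with rational parameters of $O(L)$ bits. We use two consequences of cylindrical algebraic decomposition [4].

(T1) First-order questions of bounded length about simple sets can be decided in time $\tilde O(1)$. A fixed formula selects from a simple set a subset of bounded size meeting each connected component.

(T2) Suppose a finite set of reals is defined by a formula in boundedly many variables, whose polynomials have bounded degree and $O(L)$-bit coefficients. However many polynomials occur, each element is a root of a nonzero integer polynomial of bounded degree with $O(L)$-bit coefficients. Two distinct such numbers differ by at least $2^{-O(L)}$.

Statement (T2) holds because each projection polynomial depends on boundedly many input polynomials. We also need a crude form of range searching.

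**Lemma 1.** *For each semialgebraic relation $\Gamma\subset\mathbf R^k\times\mathbf R^l$ defined over $\mathbf Q$ there is $\kappa\in(0,\frac12]$ with the following property. Any $N\le m^{O(1)}$ points $p\in\mathbf Q^k$ can be preprocessed in time $\tilde O(N^{3/2})$ so that, given $p'\in\mathbf Q^l$, those with $(p,p')\in\Gamma$ are counted in time $\tilde O(N^{1-\kappa})$. They can be listed in additional time $\tilde O(1)$ each. All coordinates are assumed to have $O(L)$ bits.*

**Proof.** Form groups of about $N^\kappa$ points. For each group compute a cylindrical decomposition of $\mathbf R^l$ on whose cells the answer is constant, and store the answers. The cost is polynomial in the group size, so the preprocessing bound holds for small $\kappa$. A query is located in each decomposition by $l$ binary searches, as in [7]. ∎

The algorithm uses only finitely many formulas. We fix one $\kappa$ valid for all of them.

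## 3. A Planarity Property of Active Pairs

In this section all lines are orthogonal to a fixed unit vector $p$. Their directions $b(\alpha)$ are parametrized by arc length, with $\alpha$ in an interval shorter than $\pi$. Put $\nu(\alpha)=b'(\alpha)$ and $\eta(x)=p^Tx$. In the basis $p,\nu$ the residual of $x$ has coordinates
$$(\eta(x)-c,\ \nu^Tx-h),\qquad c=p^Ta,\quad h=\nu^Ta .$$
For an active point these equal $(\sin\theta,\cos\theta)$, and we call $\theta$ its angle. Two active points form a *balanced pair* if their angles are $\psi\pm\varphi$, where
$$0\le\varphi<\tfrac\pi2,\qquad |\psi|\le\tfrac13\left(\tfrac\pi2-\varphi\right). \tag{3}$$
Both angles then lie in $(-\pi/2,\pi/2)$.

**Lemma 2.** *Let $\eta(x_1)<\eta(x_2)<\eta(x_3)$, and let lines $z,z',z''$ with parameters $\alpha,\alpha',\alpha''$ enclose these three points. Suppose that $x_1,x_3$ form a balanced pair at $z$, and that $x_2$ is active at $z'$ and $z''$ with angles in $(-\pi/2,\pi/2)$. Then $\alpha'<\alpha<\alpha''$ is impossible, and $\alpha'=\alpha$ implies $z'=z$.*

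**Proof.** Write $\eta_i=\eta(x_i)$, $G(t)=\sqrt{1-t^2}$, and $\xi=-G'$. Let $c$ belong to $z$. Define $\theta_i\in(-\pi/2,\pi/2)$ by $\sin\theta_i=\eta_i-c$, so that $\tan\theta_i=\xi(\eta_i-c)$. Choose $\lambda\in(0,1)$ with $\tan\theta_2=(1-\lambda)\tan\theta_1+\lambda\tan\theta_3$, and put
$$\Psi(t)=G(\eta_2-t)-(1-\lambda)G(\eta_1-t)-\lambda G(\eta_3-t),\qquad \eta_3-1\le t\le\eta_1+1 .$$

We first show that $c$ is the unique minimizer of $\Psi$. With $\xi_i=\xi(\eta_i-t)$,
$$\Psi'(t)=(1-\lambda)(\xi_2-\xi_1)-\lambda(\xi_3-\xi_2),\qquad \Psi'(c)=0 .$$
The logarithmic derivative of $(\xi_2-\xi_1)/(\xi_3-\xi_2)$ is a weighted mean of $\xi''/\xi'$ over $[\eta_2-t,\eta_3-t]$, minus a weighted mean over $[\eta_1-t,\eta_2-t]$. It is positive because $\xi''(\tau)/\xi'(\tau)=3\tau/(1-\tau^2)$ is increasing. So $\Psi'$ is negative before $c$ and positive after it.

Next we show that the minimum
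$$A=\Psi(c)=\cos\theta_2-(1-\lambda)\cos\theta_1-\lambda\cos\theta_3$$
is positive. We have $\theta_1=\psi-\varphi$, $\theta_3=\psi+\varphi$, and $\theta_2=\psi+t_2$ with $|t_2|<\varphi$. For all $t$,
$$\cos^2(\psi+t)=\Big[\cos\varphi\cos(2\psi+t)+\frac{\sin^2\psi}{\cos\varphi}\cos t\Big]+E(t),$$
where
$$E(t)=(\cos t-\cos\varphi)\Big(\cos(2\psi+t)-\frac{\sin^2\psi}{\cos\varphi}\Big).$$
After division by $\cos(\psi+t)$, the square bracket is an affine function of $\tan(\psi+t)$, so it cancels in $A$. Since $E(\pm\varphi)=0$, we get $A=E(t_2)/\cos\theta_2$. With $\beta=\pi/2-\varphi$, condition (3) gives
$$\cos(2\psi+t_2)>\sin(\beta/3)\ge|\sin\psi|,\qquad \cos\varphi=\sin\beta\ge|\sin\psi| .$$
Thus $A>0$.

Now let $y=x_2-(1-\lambda)x_1-\lambda x_3$. An enclosed point satisfies $\nu^Tx\le h+G(\eta(x)-c)$, with equality if it is active with angle in $(-\pi/2,\pi/2)$. Applying this to the three lines gives
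$$\nu(\alpha)^Ty\le A,\qquad \nu(\alpha')^Ty\ge\Psi(c')\ge A,\qquad \nu(\alpha'')^Ty\ge\Psi(c'')\ge A. \tag{4}$$
If $\alpha'<\alpha<\alpha''$, then $\nu(\alpha)=k'\nu(\alpha')+k''\nu(\alpha'')$ with $k',k''>0$ and $k'+k''>1$. This contradicts (4). If $\alpha'=\alpha$, then (4) forces $c'=c$ and equality for $x_1$ at $z'$. Hence $h'=h$. ∎

**Theorem 2.** *Let $H$ be a graph whose vertices are points with distinct values of $\eta$. Suppose each edge $e$ is a balanced pair at a line $z_e$ that encloses all vertices and has at most three of them active. Then $H$ is planar.*

**Proof.** Let $\alpha_e$ be the parameter of $z_e$. The *bar* of a nonisolated vertex $x$ is the smallest interval containing $\alpha_e$ for all edges $e$ at $x$. Let $\alpha_x$ be its midpoint. Draw $x$ at $(\eta(x),\alpha_x)$. Draw $e=\{x,w\}$ as a horizontal segment at height $\alpha_e$, joined vertically to $x$ and $w$.

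Suppose two edges without a common vertex meet. We can name them $e=\{x,w\}$ and $e'=\{y,y'\}$ so that the vertical part of $e'$ at $y$, possibly a single point, meets the horizontal part of $e$. Then $\eta(y)$ lies strictly between $\eta(x)$ and $\eta(w)$, and $\alpha_e$ lies in the closed interval between $\alpha_y$ and $\alpha_{e'}$.

By Lemma 2, $\alpha_e$ is not interior to the bar of $y$. Hence $\alpha_e=\alpha_{e'}$, and the lemma gives $z_e=z_{e'}$. This line has four active vertices, a contradiction. So edges without a common vertex are disjoint, and $H$ is planar by the Hanani–Tutte theorem [17]. ∎

## 4. The Number of Active Sets on One Side

We now fix the following data, all with $O(L)$ bits:

- a set $S$ of at most $s\le m$ points satisfying (G), and a number $T\ge1$ bounding their norms;
- an integer $g\ge C_0s$, where $C_0$ is a large absolute constant;
- a closed square $Q_0\subset[-1,1]^2$ of side at most $1/(g^2T)$, and a line $z_0=(u_0,a_0)$ with $u_0\in Q_0$.

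The *window* is the set of lines
$$\Omega=\{(u,a): u\in Q_0,\ \|a-a_0\|\le3/g\}. \tag{5}$$
On $\Omega$ every residual varies by $O(1/g)$. Points with $\|r(x,z_0)\|<\frac12$ are never active or violated, and we discard them. For the others let $\theta_x$ be the polar angle of $r(x,z_0)$ in the plane $b(u_0)^\perp$, computed to within $1/g$. Define $\beta_{xw}$ so that the angular distance between $\theta_x$ and $\theta_w$ is $\pi-2\beta_{xw}$.

A diameter of the circle of angles divides $S$ into two *sides* $S_1,S_2$. We require
$$\beta_{xw}\ge\frac{\pi}{4s}\ \text{ for pairs on the same side},\qquad \sum_{\text{such pairs}}\frac1{\beta_{xw}}\le2s^2. \tag{6}$$
A random diameter stays at distance $\pi/(4s)$ from all $\theta_x$ with probability at least $\frac12$, which gives the first condition. It leaves $x,w$ on the same side with probability $2\beta_{xw}/\pi$, so the sum has expectation at most $s^2/\pi$. A suitable diameter is therefore found in expected time $\tilde O(s^2)$.

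We regard $\|a-a_0\|\le3/g$ as one more constraint $\omega$, active when equality holds. For a subset $R$ of one side, let $R^+=R\cup\{\omega\}$, let $\Phi(R)$ be the set of lines in $\Omega$ enclosing $R$, and put
$$W(R)=|R|+\sum_{\{x,w\}\subset R}1/\beta_{xw}.$$

For $y\in R$ let $J_y(u)$ be the set of lines in $\Phi(R)$ with direction $u$ at which $y$ is active. Their points $a$ lie on a unit circle. The window leaves an arc of this circle shorter than a half circle, and every other constraint leaves such an arc or the whole circle. (An arc may be a point or empty.) Consequently:

(J) The set $J_y(u)$ is a closed arc. At each endpoint some constraint other than $y$ is active. Every constraint active somewhere on the arc is active at an endpoint.

Dyadic subsquares of $Q_0$ are taken half-open in such a way that those of equal depth partition $Q_0$. An *item* is a couple $(e,Q)$ consisting of a pair $e\subset R^+$ and a dyadic square $Q$. In this section the constants, including exponents of $L$, may depend on a parameter $\gamma\in(0,1)$.

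**Theorem 3.** *For the data above and each subset $R$ of a side, there is a family of $\tilde O(W(R))$ items, of depth $O(L)$, such that:*

(i) *if $e$ is active at $(u,a)\in\Phi(R)$, then $u\in Q$ for some item $(e,Q)$;*

(ii) *for each $Q$, the pairs of the items $(e,Q)$ form a graph that can be oriented with all outdegrees $\tilde O(s^{2\gamma})$.*

**Proof.** Each pair $\{y,\omega\}$ receives the square $Q_0$ and is oriented toward $\omega$. For a pair $e$ of points, let $U_e$ be the compact set of directions $u$ of those lines in $\Phi(R)$ at which $e$ is active.

*Classes and boxes.* Measure angles from the middle of the side, and put $\psi_{xw}=(\theta_x+\theta_w)/2$. Then $|\psi_{xw}|<\beta_{xw}$. A *class* consists of the pairs with $\beta\le\beta_{xw}<2\beta$, where $\beta$ is a power of 2, and with $\psi_{xw}$ in a given interval of length $\beta/4$. By (6), $O(\log s)$ classes suffice, so we may treat a single class.

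Call a direction $d$ in the $u$-plane *good* if the polar angle of $Db(u_0)d$ lies in the interval of the class. A straight line $\ell$ in the $u$-plane corresponds to a great circle of directions, as in Section 3. Suppose $\ell$ has a good direction and a pair of the class is active at $(u,a)\in\Omega$ with $u\in\ell$. Then
$$|\psi|\le\beta/4+O(1/g),\qquad \pi/2-\varphi\ge\beta-O(1/g).$$
Since $\beta\ge\pi/(8s)$ and $g\ge C_0s$, the pair is balanced.

Stretch the $u$-plane by the factor $1/\beta$ perpendicularly to a good direction. In the new coordinates the good directions contain an interval whose length is bounded below by an absolute constant. Take a root square containing the image of $Q_0$, of side $O(1/\beta)$ times that of $Q_0$. The closed squares of its dyadic grids will be called *boxes*. In the original coordinates they are rectangles of shape $\rho\times\beta\rho$.

*Claim.* There is $K=K(\gamma)$ such that, for any $K$ distinct boxes of equal size, the pairs $e$ of the class for which $U_e$ meets all of them can be oriented with outdegrees $O(s^\gamma)$.

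Kostochka and Pyber [11] proved that a graph with $n$ vertices and at least $4^{25}n^{1+\gamma}$ edges contains a subdivision of $K_5$ with $O(1/\gamma)$ vertices. If our graph has no such subdivision, every subgraph has a vertex of degree $O(s^\gamma)$, and the claim follows. Suppose it has one, $H$.

For a direction $d$, let $\ell_t$, $t\in\mathbf R$, be the parallel lines with that direction. For each edge $e$ of $H$ put
$$T_e=\{t:\ e\text{ is active at some }(u,a)\in\Phi(V(H))\text{ with }u\in\ell_t\}.$$
Only the vertices of $H$ occur in this definition. Hence the sets $T_e$ together have fewer than $M$ boundary points, where $M$ depends only on $\gamma$.

If $K\ge M(2\mu+3)^2$, we can select $M$ of the boxes at mutual distances at least $\mu$ times their side, in the stretched coordinates. Two of them are met by a common line only for a set of directions of measure $O(1/\mu)$. Take $\mu$ to be a large multiple of $M^2$. Then, for an open set of good directions, the selected boxes project to disjoint intervals of $t$.

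Every $T_e$ meets each of these intervals, since $\Phi(R)\subset\Phi(V(H))$. One interval contains no boundary point and therefore lies in all the $T_e$. Choose $d$ so that $(d,0)$ is parallel to no difference of vertices. For all but finitely many $t$, the vertices then have distinct values of $\eta$, and by (G) no line with $u\in\ell_t$ has four active points. For such a $t$ in the common interval, Theorem 2 shows that $H$ is planar. This contradiction proves the claim.

*A hierarchy of boxes.* Let $Z$ consist of the lexicographically smallest points of all components of all $U_e$. Then $|Z|\le s^{O(1)}$. The *weight* of a box $X$ is the number of points of $Z$ in the concentric box $3X$ of three times its side. The local lexicographic minima of $U_e$ form a finite definable set. By (T2) there is thus a depth $D_0=O(L)$ at which every weight is at most 1.

Put $k=s^{\gamma/K}$. The root box has stage 0. A box is *terminal* if it has weight 0 or depth $D_0$. The *children* of a nonterminal box of stage $i$ are its maximal subboxes, possibly the box itself, that have weight at most $|Z|/k^{i+1}$ or depth $D_0$. They have stage $i+1$ and tile the box.

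A point lies in at most 16 tripled boxes of one depth. So at each depth at most $16k$ subboxes are too heavy, and there are $O(kL)$ children. After $O(K/\gamma)$ stages all boxes are terminal.

Send each pair $e$ down from the root, through boxes meeting $U_e$. Assign $e$ to the current box if that box is terminal, or if $U_e$ meets $K$ of its children of equal size. Otherwise pass $e$ to the $O(KL)$ children that $U_e$ meets. The number of stages is bounded, so $e$ is assigned to $\tilde O(1)$ boxes, and these cover $U_e$.

The pairs assigned to a nonterminal box form a union of $O((kL)^K)=\tilde O(s^\gamma)$ graphs as in the claim. They can be oriented with outdegrees $\tilde O(s^{2\gamma})$.

For a terminal box $X$, consider a component of $U_e$ that meets $X$. If it leaves $3X$, it meets at least $K$ boxes of a fixed grid in $3X$ that is between $K$ and $2K$ times finer than $X$. Such pairs form boundedly many graphs as in the claim. Otherwise the component contains the only point of $Z$ in $3X$. All such pairs are active for one common direction, and by (J) and (G) they form a graph of degree at most 6.

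*Return to squares.* Cover the part of each $\rho\times\beta\rho$ box lying in $Q_0$ by $O(1/\beta)$ dyadic squares of side comparable to $\beta\rho$. Give these squares the pairs assigned to the box. A square is used by only $O(1)$ boxes, so (ii) holds. A pair receives $\tilde O(1/\beta)$ squares, which gives the stated number of items. ∎

A set $I\subset R^+$ with $|I|\ge2$ is a *contact of $R$ over $Q$* if all its members are active at one line $(u,a)\in\Phi(R)$ with $u\in Q$. Let $N(Q)$ be the number of items whose square lies strictly inside $Q$.

**Corollary.** *The set $R$ has $\tilde O(s^{6\gamma}W(R))$ contacts in all, and $\tilde O(s^{8\gamma}(s+N(Q)))$ contacts over a dyadic square $Q$.*

**Proof.** Let $I$ be a contact at direction $u$. By (G), $|I|\le5$. For each pair in $I$ choose an item whose square contains $u$. These squares are nested, and the orientations make $I$ a tournament. Let $I_0$ be its strong component that no arc enters. Among the pairs meeting $I_0$, let $e$ have the smallest square $Q_e$.

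Every member of $I$ can be reached from a member of $e\cap I_0$ along arcs that start in $I_0$. The squares of these arcs contain $Q_e$. Thus $I$ arises from $e$ by adding, at most three times, an outneighbour of a known member in one of the $O(L)$ squares containing $Q_e$. Each item therefore accounts for $\tilde O(s^{6\gamma})$ contacts.

If $u\in Q$, then $Q_e$ lies strictly inside $Q$ or contains $Q$. By (ii), there are $\tilde O(s^{1+2\gamma})$ items of the second kind. ∎

## 5. Solution of the Local Problem

**Theorem 4.** *Given the data of Section 4 and a simple set $\sigma$ of lines, one can decide in expected time $\tilde O(s^{3-\kappa/2})$ whether some line of $\sigma\cap\Omega$ encloses $S$.*

**Proof.** Choose the sides according to (6), and put $\gamma=\kappa/32$. No formula below involves $\gamma$, so this choice is not circular. The items of Theorem 3 serve only for the analysis.

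*Step 1: Cells.* For a pair $e\subset R^+$, the lines of $\Omega$ at which $e$ is active form a simple set of dimension at most 2. Cut it into boundedly many simple pieces, each projecting homeomorphically into a coordinate plane. On a piece, every other constraint determines boundedly many arcs and points. It is active on them, and away from them its status is locally constant.

Now consider the lines of $\Phi(R)$ with $u\in Q$ at which $e$ is active. The usual trapezoidal decomposition partitions this set into simple *cells* (points, arcs, and trapezoids), each with a constant set of active constraints. A cell is determined by $Q$ and boundedly many constraints.

A vertex of the underlying planar map is a special point of one curve or a meeting point of two, counting the boundaries of the piece and of $Q$ as curves. It can be charged to a contact containing $e$, and each contact is charged $O(1)$ times. So the number of cells is at most proportional to the number of contacts over $Q$ that contain $e$.

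*Step 2: The cells over $Q_0$.* Let $R_0$ be a side. For $i<n=\lceil\log_2s\rceil$, obtain $R_{i+1}$ by keeping each point of $R_i$ with probability $\frac12$. Put $R_{n+1}=\emptyset$. For every pair $e\subset R_0^+$ and for $i=n+1,\dots,0$, we construct the cells of $e$ with respect to $R_i$ together with the points of $e$.

To pass from $i+1$ to $i$, use Lemma 1 to list, for each old cell, the points of $R_i$ that are active or violated somewhere on it. At most four of them belong to $R_{i+1}$, and there are only $s^{O(1)}$ possible cells. Hence all lists, and also $R_n$, have size $O(L)$, except with a probability too small to affect the expected time. Overlay the listed curves in each cell and remove the violated parts. Then merge pieces of the same curve and decompose again by a plane sweep. The cost is $\tilde O(s^{1-\kappa})$ per old cell.

For $i\le n$, the points of $e$ lie in $R_i$ with probability at least $4^{-i}$, independently of the other points. A contact contains at most ten pairs. By the Corollary and (6), the expected number of cells at level $i$, over all $e$, is therefore
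$$\tilde O\big(4^is^{6\gamma}\,\mathbf E\,W(R_i)\big)=\tilde O\big(4^is^{6\gamma}(2^{-i}s+4^{-i}s^2)\big)=\tilde O(s^{2+6\gamma}).$$
At level $n+1$ there are $O(s^2)$ cells. The step takes expected time $\tilde O(s^{3+6\gamma-\kappa})$.

*Step 3: Subdivision of $Q_0$.* Let $N(Q)$ now count the items of both sides. By the Corollary there are at most $D(s+N(Q))$ cells over $Q$, for a known $D=s^{8\gamma}L^{O(1)}$. Starting with $Q_0$, split a square into four whenever it has more than $2Ds$ cells. The new cells are obtained from the old ones by clipping, merging, and sweeping, in time $\tilde O(1)$ per old cell.

A square that is split has $N(Q)>s$. There are $\tilde O(s^2)$ items, all of depth $O(L)$. So $\tilde O(s)$ squares are split, at total cost $\tilde O(Ds^2)$. We obtain a partition of $Q_0$ into $\tilde O(s)$ squares with at most $2Ds$ cells each.

*Step 4: Search in one square $Q$.* Call a line a *solution* if it lies in $\sigma\cap\Omega$, has $u\in Q$, and encloses $S$. Order $S$ with $S_1$ before $S_2$. For $I\subset S$ with $|I|\le4$, let $Y(I)$ be the finite set selected by (T1) from
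$$\{z\in\sigma\cap\Omega:\ u\in Q,\ \text{all points of }I\text{ are active at }z\}. \tag{7}$$

Suppose a solution exists, and choose one whose set $I$ of active points is maximal under inclusion. The solutions form a closed subset of its component of (7). By maximality no other point is active at any of them, so this subset is also open. Hence $Y(I)$ contains a solution whose set of active points is exactly $I$.

If $I$ lies in one side, then it is empty, a single point, or the set of active points of a cell. We test all lines of these $O(Ds)$ sets $Y(I)$ for violated points by Lemma 1, in time $\tilde O(Ds^{2-\kappa})$.

For the remaining case we construct $O(Ds)$ *records* $(I,\chi)$ for each side $S_j$. Here $\emptyset\ne I\subset S_j$, and $\chi$ is a simple function of a line with values in $\{-1,0,1\}$. Let $E_j(I,z)$ be the sum of $\chi(z)$ over the records with set $I$. For every $z\in\Omega$ with $u\in Q$ at which $I$ is active, the following will hold:

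(a) $E_j(I,z)\ge0$, with equality if $z$ does not enclose $S_j$;

(b) $E_j(I,z)>0$ if $z$ encloses $S_j$ and $I$ is its whole set of active points in $S_j$.

Each cell whose set $I$ of active points has at least two elements gives a record, with $\chi$ the indicator function of the cell. This ensures (a) and (b) for $|I|\ge2$.

For $I=\{y\}$ we use (J). Order counterclockwise the arc of all lines in $\Omega$ with direction $u$ at which $y$ is active. Fix an order on $S_j^+$. Take each cell of a pair $\{y,x\}$ on which $x$ is the first active constraint other than $y$. For $z=(u,a)$ define $\chi(z)=\chi_+(z)-\chi_-(z)$ as follows:

- $\chi_+(z)=1$ if the cell contains the initial point of $J_y(u)$ and this point is $\le z$;
- $\chi_-(z)=1$ if the cell contains the final point of $J_y(u)$ and this point is $<z$;
- in all other cases these functions are zero.

Whether a line of the cell is an initial or final point depends only on the constraints active on the cell. Thus $\chi$ is simple. Each endpoint of $J_y(u)$ lies in exactly one of the chosen cells. So $E_j(\{y\},z)$ is the indicator of $z\in J_y(u)$, and (a) and (b) hold.

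Now sum over the records of the two sides:
$$\sum_{(I_1,\chi_1)}\ \sum_{(I_2,\chi_2)}\ \sum_{z\in Y(I_1\cup I_2)}\chi_1(z)\chi_2(z)
=\sum_{I_1,I_2}\ \sum_{z\in Y(I_1\cup I_2)}E_1(I_1,z)E_2(I_2,z), \tag{8}$$
where $Y(I)=\emptyset$ for $|I|>4$. By (a), a positive value proves that a solution exists. By (a) and (b), the value is positive if the maximal set $I$ above meets both sides.

The innermost sum on the left is a semialgebraic function of the parameters of the two records and of $\sigma,\Omega,Q$. It takes boundedly many integer values. Applying Lemma 1 to each value, we evaluate (8) in time $\tilde O((Ds)^{2-\kappa})$.

Over all squares, Step 4 costs $\tilde O(s^{3-\kappa+16\gamma})=\tilde O(s^{3-\kappa/2})$. This dominates the other steps. ∎

## 6. Computation of a Global Minimizer

For a closed, possibly degenerate, rectangle $B\subset[-1,1]^2$, put $F(B)=\min_{u\in B}F(u)$.

**Theorem 5.** *Let $P$ satisfy (G), and let $P$ and $B$ have rational data of $O(L)$ bits. There is a randomized test, running in time $\tilde O(m^{3-\kappa/10})$, which with probability at least $\frac34$ answers "yes" if $F(B)\le1-2^{-L}$ and "no" if $F(B)>1$.*

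**Proof.** We may assume that $m$ is large and $L\le m$, since otherwise a cylindrical decomposition solves the problem in time $L^{O(1)}$. Put
$$g=\lceil m^{1/3}\rceil,\qquad q=\lceil m^{2/3+\kappa/6}\rceil,\qquad s=\lceil C_1(m/q)\log m\rceil,$$
with $C_1$ a large constant. Then $g\ge C_0s$ and $g^2\le q$.

*Windows.* Translate a point of $P$ to the origin. Let $T$ be the least integer that is at least $\max(1,\max\|x\|)$. An enclosing line makes an angle $O(1/T)$ with the line from the origin to the farthest point. So the relevant $u$ lie in a block of $O(g^2)\times O(g^2)$ squares of the grid of side $1/(g^2T)$.

For each of these squares take a corner $u_0$ and compute the rational point $a_0=a(u_0)$, in expected time $\tilde O(m)$ [18]. This defines a window (5). By (2), the window contains $(u,a(u))$ whenever $u$ lies in the square and $F(u)\le1$.

*Sampling.* Put each point of $P$ into a sample $R$ with probability $q/m$. We may assume $1\le|R|\le2q$. Let $\rho_j=1-2^{-j}$. For $y\in R$ and $1\le j\le L$, let $M_{y,j}$ be the set of lines at distance exactly $\rho_j$ from $y$ and at most $\rho_j$ from all points of $R$.

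For fixed $u$, the point $a$ of such a line lies on a circle, which we divide into four quarters. On a quarter each sample point leaves an interval. Thus each quarter of $M_{y,j}$ is the region between an upper and a lower envelope of $O(q)$ simple functions of $u$.

Agarwal, Schwarzkopf, and Sharir [2] proved that the overlay of the planar diagrams of two such envelopes has size $O(q^{2+\varepsilon})$, and can be built with that many operations on boundedly many functions at a time. Add the $O(g^2)$ grid lines. Along each of them the envelopes have $O(q^{1+\varepsilon})$ pieces [14], so the size remains $O(q^{2+\varepsilon})$. A trapezoidal decomposition now partitions the part of $M_{y,j}$ over the block into $O(q^{2+\varepsilon})$ simple sets, each lying over a single grid square.

Thicken each such set $\tau$ to
$$\sigma=\{(u,a):\ \|a-a'\|\le2^{-j}\text{ for some }(u,a')\in\tau\}.$$
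This gives $\tilde O(q^{3+\varepsilon})$ simple sets, all of whose lines enclose $R$.

These sets cover every line over the block whose largest distance $\rho$ to $R$ is at most $1-2^{-L}$. Indeed, let $y$ be a farthest sample point, and choose $j$ with $\rho_{j-1}\le\rho\le\rho_j$. Moving the line straight away from $y$ by $\rho_j-\rho\le2^{-j}$ takes it into $M_{y,j}$.

Let $S(\sigma)$ be the set of points of $P$ violated by some line of $\sigma$. It is disjoint from $R$. There are $m^{O(1)}$ possible sets $\sigma$, and a given set of more than $s$ points misses $R$ with probability at most $m^{-C_1}$. So with high probability $|S(\sigma)|\le s$ for every constructed $\sigma$. We list these points by Lemma 1.

*The test.* Apply Theorem 4 to each $S(\sigma)$, with the set $\sigma\cap\{u\in B\}$ and the window of its grid square. Answer "yes" if some local problem has a solution. Such a solution encloses all of $P$, so then $F(B)\le1$. Conversely, if $u\in B$ and $F(u)\le1-2^{-L}$, then $(u,a(u))$ solves one of the local problems.

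The expected time is
$$\tilde O\big(g^4m+q^{3+\varepsilon}(m^{1-\kappa}+s^{3-\kappa/2})\big)
=\tilde O\big(m^{7/3}+m^{3-\kappa/2+\varepsilon}+m^{3-\kappa/8+\varepsilon}\big).$$
Take $\varepsilon=\kappa/40$, and stop the computation when it exceeds a large multiple of this bound. ∎

**Proof of Theorem 1.** We first remove assumption (G). The tuples consisting of a line and $k$ points active at it form a set of dimension $4+2k$. Hence the quintuples active at a common line have dimension at most 14 in $\mathbf R^{15}$. Likewise, the quadruples active at infinitely many common lines have dimension at most 11 in $\mathbf R^{12}$. Both exceptional sets lie in the zero sets of fixed nonzero polynomials. Perturb each coordinate independently, using $m^6$ equally spaced values in an interval of length $2^{-O(L)}$, as small as required. Then (G) holds with probability $1-O(1/m)$, and $F$ changes by no more than the points move.

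By scaling, perturbing, and bisecting on the radius, Theorem 5 now yields $F(B)$ to any prescribed $O(L)$ bits in time $\tilde O(m^{3-\kappa/10})$. Each test is repeated $O(L)$ times and the majority is taken, so that all tests below succeed together with probability at least $1-1/m$.

By (T2), such approximations suffice to compare the minima of the three charts exactly. In a best chart let $F^*$ be the minimum, and let $u^*$ be the lexicographically smallest minimizer. Then
$$u_1^*\le t\iff F([-1,t]\times[-1,1])=F^*,\qquad
u_2^*\le t\iff F(\{u_1^*\}\times[-1,t])=F^*.$$
For rational $t$ of $O(L)$ bits, (T2) applies to all these values. Each equality can therefore be decided from approximations with $O(L)$ bits. In the second we may replace $u_1^*$ by a sufficiently close rational, by (2).

Bisection on $t$ thus gives first $u_1^*$ and then $u_2^*$ to any prescribed $O(L)$ bits. By (2), it also gives $a(u^*)$ to such an accuracy. By (T2), the numbers $F^*$, $u_1^*$, $u_2^*$ and the coordinates of $a(u^*)$ are algebraic of bounded degree and of height $2^{O(L)}$. The algorithm of Kannan, Lenstra, and Lovász [10] recovers the minimal polynomial of such a number from $O(L)$ bits in polynomial time. This proves the theorem with $\delta=\kappa/10$. ∎

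The bit length enters through the depth of the subdivisions, the radii $\rho_j$, and the bisections. Whether a subcubic number of arithmetic operations suffices for arbitrary real data remains open.
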